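\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Optimal Accuracy of Send-on-Delta Extended State Observers for Open-Loop Uncertain Stochastic Systems of Order $n\geq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the best mean square accuracy that any observer can attain is determined, up to constants, for the uncertain stochastic systems of order $n\geq2$ and the send-on-delta mechanism with dwell time studied by Wu, Deng, Zhou and Zhao. For a small threshold $\delta$, their linear extended state observer estimates the total disturbance with mean square error $O(\delta^{2/(2n+1)})$. We prove that, for deterministic inputs, the minimax order is $\delta^{2/(n+1)}$, the same as in the absence of stochastic noises. The minimax orders for all states are also obtained, and one model-free observer attains them all. The same observer is order-optimal for stable linear Gaussian plants with zero input and zero initial values. For these plants the optimal disturbance error has order $\delta\ln(1/\delta)$, and the optimal exponents for the states grow only like the square root of those attained by periodic sampling at the same rate. An example shows that the earlier bound cannot be improved when feedback inputs are admitted.
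\end{abstract}

\begin{IEEEkeywords}
Stochastic systems, extended state observer, event-triggering mechanism, minimax estimation, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ctive} disturbance rejection control \cite{Han} collects everything that is unknown about a plant in one signal, the total disturbance, and cancels an estimate of it. The estimate is supplied by an extended state observer (ESO), whose accuracy therefore limits the whole method. When the output reaches the observer through a network, this accuracy depends in turn on the event-triggering mechanism (ETM) that selects the transmitted samples.

An event-triggered ESO for deterministic systems was analyzed in \cite{Huang}. Wu, Deng, Zhou and Zhao \cite{Wu} treated chains of $n$ integrators driven by bounded and colored noises, and a closed-loop design followed in \cite{Wu2}. The ETM of \cite{Wu} is of send-on-delta type. It transmits when the output has moved by a threshold $\delta$ and a dwell time proportional to $\delta$ has elapsed. For a linear ESO with gain $r$, and with $\delta$ proportional to $r^{-(n+1/2)}$, it is proved in \cite[Theorem III.1(i)]{Wu} that
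\begin{equation}\label{old}
\sup_{t\geq T}\E|x_i(t)-\hat x_i(t)|^2=O(r^{-q})=O\big(\delta^{\frac{2q}{2n+1}}\big),\qquad q:=2n+3-2i.
\end{equation}
Here $T>0$, the states are $x_1,\dots,x_n$, and $x_{n+1}$ is the total disturbance. The bound stated there for a homogeneous nonlinear ESO is better as a function of $r$, but not as a function of $\delta$ (Remark \ref{remnl}). To our knowledge, \eqref{old} is the best published guarantee for this class and this ETM.

The exponent in \eqref{old} arises from treating the hold error as an arbitrary perturbation of size $\delta$. On a time scale $h$, the Brownian roughness of the disturbance costs $h^{q/2}$ and the perturbation costs $\delta h^{1-i}$, and \eqref{old} balances the two. For a Lipschitz disturbance the balance is more favorable, and the optimal accuracy is known from the theory of robust differentiators \cite{Levant,Seeber}. Colored noise, however, is not Lipschitz.

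On the other hand, each sample is exact at the instant when it is sent. This is exploited for incremental encoders by fitting polynomials to time-stamped events \cite{Merry}, and data-dependent windows are used for velocity estimation in \cite{Janabi}. The difficulty is that the ETM falls silent wherever the output is flat, so the quality of the data is correlated with the signal to be estimated. For a directly measured Brownian state, threshold sampling and periodic sampling differ by constant factors \cite{Astrom,Rabi}. Those results do not cover the derivatives of a smooth output.

Motivated by this, we ask how far \eqref{old} can be improved if the ETM is kept and the observer is arbitrary. For $n\geq2$, the contributions are as follows. a) Under the assumptions of \cite{Wu} and for deterministic inputs, the minimax order is $\delta^{(q+1)/(n+1)}$. This improves \eqref{old} by a power of $\delta$ for every unmeasured variable, and it equals the minimax order for noise-free plants. The main step is to show that a disturbance cannot often be rough while the output is flat. b) For stable linear Gaussian plants with zero input and zero initial values, the optimal order is determined including its logarithmic factors. Every observer, even one that knows the plant, loses a power of $\delta$ against periodic sampling in every state. c) For a suitable feedback input, no observer improves \eqref{old}, so the restriction on the input in a) cannot be dropped.

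Section II formulates the problem and collects preliminaries. Section III contains the observer and the main results. Section IV specializes them to second-order systems, and Section V concludes. The proofs of the theorems are given in Appendices A--C.

\section{Problem formulation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\I_A$ for the indicator of $A$, and $\osc(g;I)=\sup_Ig-\inf_Ig$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $T$ and on the fixed parameters of the problem, but never on $\delta$ or on the running time. The notation $a\asymp b$ means $cb\leq a\leq Cb$. Throughout, $n\geq2$, $i\in\{1,\dots,n+1\}$, $q=2n+3-2i$, and
\[
h_0=\delta^{\frac1{n+1}},\qquad h_1=\delta^{\frac2{2n+1}}.
\]

\begin{lemma}\label{interp}
Let $I$ be a compact interval of length $h$, let $z\in C^n(I)$, and let $s_0,\dots,s_n\in I$ have mutual distances at least $h/K_0$. Suppose that a polynomial $\Pi$ of degree at most $n$ satisfies $|\Pi(s_m)-z(s_m)|\leq d$ for all $m$. Then, with $C$ depending only on $n$ and $K_0$,
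\[
\sup_I|z^{(j)}-\Pi^{(j)}|\leq Ch^{-j}\big(d+h^n\osc(z^{(n)};I)\big),\qquad 0\leq j\leq n.
\]
\end{lemma}

\begin{proof}
The Taylor polynomial $\Pi_0$ of $z$ of degree $n$ at an endpoint satisfies $|z^{(j)}-\Pi_0^{(j)}|\leq h^{n-j}\osc(z^{(n)};I)$. Expand $\Pi-\Pi_0$ in the Lagrange basis of the nodes, whose $j$th derivatives are bounded by $Ch^{-j}$ on $I$.
\end{proof}

The next lemma consists of Anderson's inequality \cite{Anderson} and the Gaussian correlation inequality \cite{Royen}. The form below follows from the finite-dimensional statements by taking oscillations over increasing finite grids.

\begin{lemma}\label{gauss}
Let $X$ be a continuous centered Gaussian vector process. Let each of $S_1,S_2$ be the oscillation of one component over a compact interval. For every continuous deterministic path $g$ and all $d_1,d_2\geq0$,
\begin{align}
\PP\{S_1(X+g)\leq d_1\}&\leq\PP\{S_1(X)\leq d_1\},\label{anderson}\\
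\PP\{S_1(X)\leq d_1,\ S_2(X)\leq d_2\}&\geq\PP\{S_1(X)\leq d_1\}\,\PP\{S_2(X)\leq d_2\}.\label{royen}
\end{align}
\end{lemma}

Let $B=(B_1,B_2)$ be a standard two-dimensional Brownian motion with respect to a filtration $\{\F_t\}$. The system of \cite{Wu} is
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_j(t)=x_{j+1}(t),\quad 1\leq j<n,\\
\dot x_n(t)=f(t,x(t),v_1(t),v_2(t))+u(t),\\
y(t)=x_1(t),
\end{array}\right.
\end{equation}
where $x=(x_1,\dots,x_n)$. The bounded noise and the colored noise are
\[
v_1(t)=\sigma(t,B_1(t)),\qquad dv_2(t)=-\alpha_1v_2(t)\,dt+\alpha\,dB_2(t),
\]
with fixed $\alpha_1,\alpha>0$. The functions $f,\sigma$ and the deterministic initial values are unknown. The total disturbance is $x_{n+1}(t)=f(t,x(t),v_1(t),v_2(t))$, also written $\xi(t)$. The events are generated by
\begin{equation}\label{etm}
t_1=0,\qquad t_{k+1}=\inf\{t\geq t_k+\tau:\ |y(t)-y(t_k)|\geq\delta\},\qquad \tau=\epsilon\delta,
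\end{equation}
with fixed $\epsilon>0$. Both ETMs of \cite{Wu} have this form. We put $\bar y(t)=y(t_k)$ for $t\in[t_k,t_{k+1})$. Two facts follow directly from \eqref{etm}.

(F1) If $(a,b]$ contains no event, then $|y(t)-\bar y(b)|<\delta$ for $a+\tau\leq t\leq b$.

(F2) If $\osc(y;[a,b])<\delta$, then $[a,b]$ contains at most one event.

\begin{definition}
The record at time $t$ is the list of pairs $(t_k,y(t_k))$ with $t_k\leq t$. An observer is any measurable rule, possibly depending on $\delta$, that computes $\hat x_1(t),\dots,\hat x_{n+1}(t)$ from $t$, the record at time $t$ and the input on $[0,t]$. Its errors are $e_i=x_i-\hat x_i$.
\end{definition}

Thus an observer may use the exact event times, and it may draw conclusions from silence.

\section{Event-triggered ESO design and main results}

The proposed ESO interpolates on the shortest window that contains enough well separated events. Let
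\[
\mathcal D=\{2^{-j}h_0:\ j=0,1,\dots,\ \ 2^{-j}h_0\geq2\tau\},\qquad
U(t)=\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}u(s)\,ds.
\]
For $t\geq(2n+1)h_0$ and $\ell\in\mathcal D$, consider the intervals
\[
J_m(\ell)=\big(t-(2m+1)\ell,\ t-2m\ell\big],\qquad m=0,\dots,n.
\]
Call $\ell$ \emph{full} if each of them contains an event. Let $H$ be the smallest full $\ell$, and put $H=h_0$ if there is none. Let $s_m$ be the last event in $J_m(H)$, or the right endpoint of $J_m(H)$ if this interval contains no event. Let $\Pi$ be the polynomial of degree at most $n$ with $\Pi(s_m)=\bar y(s_m)-U(s_m)$ for all $m$. The estimates are
\begin{equation}\label{eso}
\hat x_i(t)=\Pi^{(i-1)}(t)+U^{(i-1)}(t)\quad(i\leq n),\qquad \hat x_{n+1}(t)=\Pi^{(n)}(t).
\end{equation}
For $t<(2n+1)h_0$ they are set to zero. Apart from the record and the input, this observer uses only $n$, $\delta$ and $\tau$.

We use the following assumptions, in which $\beta,\beta_0,M$ are fixed positive constants.

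{\bf Assumption (A1).} The function $f$ is continuously differentiable, and twice continuously differentiable in $(v_1,v_2)$. Whenever $|v_1|\leq\beta_0$,
\[
|f|+|f_t|+|f_{v_1}|+|f_{v_1v_1}|\leq\beta(1+\|x\|+|v_2|),\qquad
\sum_{j=1}^n|f_{x_j}|+|f_{v_2}|+|f_{v_2v_2}|\leq\beta.
\]

{\bf Assumption (A2).} The function $\sigma(t,\varsigma)$ is of class $C^{1,2}$, and $|\sigma|+|\sigma_t|+|\sigma_\varsigma|+\frac12|\sigma_{\varsigma\varsigma}|\leq\beta_0$.

{\bf Assumption (A3).} We have $v_2(0)^2\leq M$, and $\E\|x(t)\|^2+\E|u(t)|^2\leq M$ for all $t\geq0$.

{\bf Assumption (OL).} The input $u$ is a deterministic measurable function.

\begin{remark}
Assumptions (A1)--(A3) are those of \cite{Wu} with the constants merged. The bound on $v_2(0)$ only serves to make our constants uniform. Assumption (OL) gives a precise meaning to the open-loop setting of that paper. No nondegeneracy of the noises, no bound on the mixed derivative $f_{v_1v_2}$ and no smoothness of $u$ are assumed.
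\end{remark}

Let $\mathcal P$ be the set of all $(f,\sigma,u,x(0),v_2(0))$ that satisfy these four assumptions. Its minimax accuracy is given by the following theorem.

\begin{theorem}\label{th1}
Let $n\geq2$ and $T>0$. For all sufficiently small $\delta$ and all $i=1,\dots,n+1$,
\[
\inf_{\rm observers}\ \sup_{\mathcal P}\ \sup_{t\geq T}\ \E|e_i(t)|^2\asymp\delta^{\frac{q+1}{n+1}}=\delta^{\frac{2(n+2-i)}{n+1}}.
\]
The ESO \eqref{eso} attains the upper bound. The lower bound holds already for the plants in $\mathcal P$ whose function $f$ depends only on $t$.
\end{theorem}

\begin{proof}
The proof is given in Appendix A.
\end{proof}

\begin{remark}\label{remnl}
The exponent in Theorem \ref{th1} exceeds that in \eqref{old} by $\frac{2(i-1)}{(n+1)(2n+1)}$. For the total disturbance, the bound $r^{-1}$ becomes $r^{-(2n+1)/(n+1)}$ with exactly the same transmissions.

To compare with the nonlinear ESO of \cite[Theorem III.2]{Wu}, let $\nu$ be its homogeneity parameter, and put $d=1-\nu$ and $w=1-nd$. The restrictions on $\nu$ give $w>d$. The threshold is proportional to $r^{-(n+1/w)}$, and the stated bound on $|e_i|$ is a power of $1/r$ with exponent less than $qw/(2w-d)$. Its square is therefore a power of $\delta$ with exponent less than
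\[
\frac{2qw^2}{(2w-d)(nw+1)}=\frac{2qw^2}{(2n+1)w^2+w-d}<\frac{2q}{2n+1}.
\]
\end{remark}

The worst plants in Theorem \ref{th1} depend on $\delta$. We next fix one plant and allow the observer to be designed for it. Let $m_q$ be the least positive integer with $m_q(m_q+1)/2\geq q$, and define
\begin{equation}\label{rate}
R_q(\delta)=\begin{cases}
\delta^{\frac{q}{m_q}+\frac{m_q-1}{2}},& m_q\leq n,\ \ q<m_q(m_q+1)/2,\\[2pt]
\delta^{m_q}\ln(1/\delta),& m_q\leq n,\ \ q=m_q(m_q+1)/2,\\[2pt]
\delta^{\frac{n^2+2q}{2n+1}},& m_q>n.
\end{cases}
\end{equation}
The last case occurs only for $i=1$ and $n\in\{2,3\}$.

\begin{theorem}\label{th2}
Let $n\geq2$, $T>0$, $u=0$, $x(0)=0$, $v_2(0)=0$ and
\begin{equation}\label{linear}
f=-b_1x_1-\dots-b_nx_n+v_2,
\end{equation}
where $\lambda^n+b_n\lambda^{n-1}+\dots+b_1$ is Hurwitz. The following statements hold for all sufficiently small $\delta$ and all $i=1,\dots,n+1$.

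(i) Every observer satisfies $\int_T^{T+1}\E|e_i(t)|^2dt\geq cR_q(\delta)$.

(ii) The ESO \eqref{eso} satisfies $\sup_{t\geq T}\E|e_i(t)|^2\leq CR_q(\delta)$.

(iii) The expected number of events in $[T,T+1]$ is of order $1/\delta$. Periodic sampling at this rate admits a mean square error at most $C\delta^q$ for all $t\geq T$.
\end{theorem}

\begin{proof}
The proof is given in Appendix B.
\end{proof}

\begin{remark}
For $n\geq4$, the optimal orders for $x_{n+1},x_n,x_{n-1},x_{n-2},x_{n-3}$ are
\[
\delta\ln\tfrac1\delta,\qquad \delta^2\ln\tfrac1\delta,\qquad \delta^{8/3},\qquad \delta^{13/4},\qquad \delta^{15/4},
\]
whereas periodic sampling attains $\delta,\delta^3,\delta^5,\delta^7,\delta^9$. The exponent in \eqref{rate} is less than $q$ whenever $i\leq n$, and it equals $\sqrt{2q}+O(1)$. When $m_q\leq n$, the proof locates a dominant contribution in silences of length $\delta^{1/m_q}$, during which the first $m_q-1$ derivatives of $y$ are simultaneously small. Thus more degenerate flat points take over as $q$ grows. A similar competition among degenerate critical points governs the intensity moments of random waves in Berry's work \cite{Berry}.
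\end{remark}

The last result shows that Assumption (OL) cannot be dropped from Theorem \ref{th1}.

\begin{theorem}\label{th3}
Let $n\geq2$, $T>0$, $f=v_2$, $\sigma=0$, $x(0)=0$ and $v_2(0)=0$. For every sufficiently small $\delta$ there is an input, computed causally from the record, such that Assumptions (A1)--(A3) hold with suitable constants independent of $\delta$, and every observer satisfies
\[
\int_T^{T+1}\E|e_i(t)|^2dt\geq c\,\delta^{\frac{2q}{2n+1}},\qquad i=1,\dots,n+1.
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix C.
\end{proof}

\section{An illustrative example}

The system simulated in \cite[Section IV]{Wu} has $n=2$ and a deterministic sinusoidal input. Its total disturbance is the sum of a stable linear term, a sinusoidal function of the state, a bounded noise and a colored noise. Hence the upper bound of Theorem \ref{th1} applies to it, and the guaranteed mean square error of the disturbance estimate improves from $O(r^{-1})$ to $O(r^{-5/3})$. Table \ref{tab} lists the orders for $n=2$. Its entries come from the theorems and not from simulation.

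\begin{table}[ht]
\centering
\caption{Orders of the mean square error for $n=2$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & $x_1$ & $x_2$ & $x_3$\\
\hline
Bound \eqref{old}, optimal if feedback is admitted & $\delta^2$ & $\delta^{6/5}$ & $\delta^{2/5}$\\
Minimax order for deterministic inputs & $\delta^2$ & $\delta^{4/3}$ & $\delta^{2/3}$\\
Optimal order for the plant of Theorem \ref{th2} & $\delta^{14/5}$ & $\delta^2\ln(1/\delta)$ & $\delta\ln(1/\delta)$\\
Upper bound for that plant under periodic sampling & $\delta^5$ & $\delta^3$ & $\delta$\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

This paper determines how far the mean square bound of \cite{Wu} can be improved, for $n\geq2$, without changing the ETM. If feedback inputs are admitted, it cannot be improved. For deterministic inputs it improves exactly to the order for noise-free plants. For the fixed Gaussian plants of Theorem \ref{th2} it improves further, but flat points of the output keep every observer behind periodic sampling. One model-free ESO attains both open-loop limits. The upper bounds rely on exact samples and exact event times. The effect of measurement noise and clock errors, and the minimax order for $n=1$, remain to be studied.

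\appendices

\section{Proof of Theorem \ref{th1}}

Put $h_*=\min\{1,T/2\}$. Take $\delta$ so small that $2\tau\leq h_0$ and $(4n+2)h_0\leq h_*$. All constants in this appendix are uniform over $\mathcal P$.

\emph{Step 1: Reduction to intervals on which the output is flat.}
Fix $t\geq T$, and define
\begin{gather*}
F(s,h)=\{\osc(y;[s,s+h])\leq2\delta\},\qquad F_{m,\ell}=F(t-2m\ell-\ell/2,\ \ell/2),\\
\omega_\ell=\osc(\xi;[t-(4n+2)\ell,t]).
\end{gather*}
If $\ell\in\mathcal D$ is not full, then some $F_{m,\ell}$ occurs, by (F1) and $\tau\leq\ell/2$. Let $\ell_*=\min\mathcal D$, so that $2\tau\leq\ell_*<4\tau$.

Apply Lemma \ref{interp} on $[t-(2n+1)H,t]$ to $z=y-U$, for which $z^{(n)}=\xi$. The nodes are at least $H$ apart. We may take $d=0$ if $H$ is full. Otherwise $H=h_0$, and we may take $d=\delta=h_0^{n+1}$ by (F1). In both cases, either $H=\ell_*$, or $H/2$ belongs to $\mathcal D$ and is not full. Since $2(n+1-i)=q-1$, it follows that
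\begin{equation}\label{reduce}
|e_i(t)|^2\leq C\delta^{q-1}\omega_{\ell_*}^2
+C\sum_{\ell\in\mathcal D}\sum_{m=0}^n\ell^{q-1}\omega_\ell^2\,\I_{F_{m,\ell}}
+Ch_0^{q+1}\sum_{m=0}^n\I_{F_{m,h_0}}.
\end{equation}

\emph{Step 2: The local form of the disturbance.}
Put $L(s)=1+\|x(s)\|+|v_2(s)|$. By (A3), $\sup_s\E L(s)^2\leq C$. To an interval $[s,s+h]$ with $0<h\leq1$ we attach
\[
\tilde B(\vartheta)=\frac{B(s+\vartheta h)-B(s)}{\sqrt h}\quad(0\leq\vartheta\leq1),\qquad W=1+\max_{\vartheta}\|\tilde B(\vartheta)\|.
\]
The process $\tilde B$ is a standard Brownian motion independent of $\F_s$, and all moments of $W$ are finite. Since $|u|\leq\sqrt M$, Gronwall's inequality gives, for $s'\in[s,s+h]$,
\begin{equation}\label{gronwall}
\begin{gathered}
L(s')\leq CL(s)W,\\
\|x(s')-x(s)\|+\big|v_2(s')-v_2(s)-\alpha(B_2(s')-B_2(s))\big|\leq CL(s)hW.
\end{gathered}
\end{equation}
Define the $\F_s$-measurable random function
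\[
G_s(w)=f\big(s,\,x(s),\,\sigma(s,B_1(s)+w_1),\,v_2(s)+\alpha w_2\big),\qquad w\in\R^2.
\]
Then $G_s(0)=\xi(s)$. By (A1) and (A2),
\begin{equation}\label{deriv}
|\partial_jG_s(w)|+|\partial_j^2G_s(w)|\leq CL(s)(1+\|w\|),\qquad j=1,2.
\end{equation}
Moreover,
\begin{equation}\label{shift}
|G_{s'}(w)-G_s(w+B(s')-B(s))|\leq CL(s)hW,\qquad \|w\|\leq1.
\end{equation}
To see this, first change the arguments $x$ and $v_2$ of $f$, using \eqref{gronwall} and the second bound in (A1). The remaining arguments $t$ and $v_1$ differ by at most $h$ and $\beta_0h$, and the corresponding derivatives are at most $CL(s)W$.

Let $g(w)=G_s(\sqrt h\,w)$, and let $\mathcal I_j$ denote linear interpolation in the variable $w_j$ at the points $0$ and $1$. By \eqref{deriv}, $|g-\mathcal I_jg|\leq CL(s)h(1+\|w\|)^3$. We have $\mathcal I_1\mathcal I_2g=\xi(s)+p$, where
\[
p(w)=p_1w_1+p_2w_2+p_3w_1w_2
\]
has $\F_s$-measurable coefficients. We write $\|p\|$ for the norm of $(p_1,p_2,p_3)$. The identity $g-\mathcal I_1\mathcal I_2g=(g-\mathcal I_1g)+\mathcal I_1(g-\mathcal I_2g)$ yields
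\begin{equation}\label{bilinear}
|G_s(\sqrt h\,w)-\xi(s)-p(w)|\leq CL(s)h(1+\|w\|)^4,\qquad w\in\R^2.
\end{equation}
Together with \eqref{shift}, this gives
\begin{equation}\label{local}
|G_{s+\vartheta h}(\sqrt h\,w)-\xi(s)-p(\tilde B(\vartheta)+w)|\leq CL(s)hW^4,\qquad 0\leq\vartheta\leq1,\ \ \|w\|\leq1.
\end{equation}

We measure the roughness of the disturbance at time $s$ and scale $h$ by
\[
a(s,h)=\osc\big(G_s;\{\|w\|\leq\sqrt h\}\big)+L(s)h.
\]
This quantity is $\F_s$-measurable and increasing in $h$, and $h\leq a(s,h)\leq CL(s)\sqrt h$. By \eqref{bilinear} and the equivalence of norms on a finite-dimensional space, $\|p\|\leq Ca(s,h)$. Hence \eqref{local} with $w=0$ gives
\begin{equation}\label{oscxi}
\osc(\xi;[s,s+h])\leq Ca(s,h)W^4,\qquad \E\big[\osc(\xi;[s,s+h])^2\big]\leq Ch.
\end{equation}
We also have
\begin{equation}\label{scale}
a(s,h)\leq C\sqrt{h/h'}\;a(s,h'),\qquad 0<h\leq h'\leq1.
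\end{equation}
Indeed, Taylor's formula in the variable $w_j$ with step $\sqrt{h'}/2$, together with \eqref{deriv}, shows that $|\partial_jG_s(w)|\leq Ca(s,h')/\sqrt{h'}$ for $\|w\|\leq\sqrt{h'}/2$. This proves \eqref{scale} for $h\leq h'/4$. Monotonicity covers the remaining case.

\emph{Step 3: An anti-concentration estimate.}
Set
\[
\phi(z)=\frac1{1+z^2},\qquad K(\vartheta)=\frac{(1-\vartheta)^{n-2}}{(n-2)!},\qquad Y_p=\int_0^1K(\vartheta)\,p(\tilde B(\vartheta))\,d\vartheta.
\]

\begin{lemma}\label{anti}
For deterministic $p$ with $\|p\|=1$, and for all $\mu\in\R$ and $0<\kappa\leq1$,
\[
\E\Big[W^{24}\phi\Big(\frac{\mu+Y_p}{\kappa}\Big)\Big]\leq C\kappa^{3/4}\phi(\mu).
\]
\end{lemma}

\begin{proof}
Write $\Phi=\phi((\mu+Y_p)/\kappa)$. After exchanging the two coordinates if necessary, we have $p_2^2+p_3^2\geq1/2$. Decompose $\tilde B_2(\vartheta)$ into $\vartheta\tilde B_2(1)$ and an independent Brownian bridge. Then $Y_p=D\tilde B_2(1)+Y'$, where $(D,Y')$ is independent of $\tilde B_2(1)$ and
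\[
D=\int_0^1\vartheta K(\vartheta)\big(p_2+p_3\tilde B_1(\vartheta)\big)\,d\vartheta.
\]
The variable $D$ is Gaussian, possibly constant, and $\E D^2\geq c$. So either its variance or the modulus of its mean is bounded below. In both cases $\PP\{|D|\leq z\}\leq Cz$ for all $z>0$, and thus $\E|D|^{-7/8}\leq C$. Since $\phi$ is integrable, conditioning on $(D,Y')$ gives
\[
\E\Phi\leq\E\min\{1,C\kappa/|D|\}\leq C\kappa^{7/8}.
\]
H\"older's inequality with exponents $7$ and $7/6$, and $\Phi\leq1$, now give $\E[W^{28}\Phi]\leq C\kappa^{3/4}$. Finally, $|Y_p|\leq CW^2$ and $(\mu+Y_p)^2\Phi\leq\kappa^2$. Hence $(1+\mu^2)\Phi\leq CW^4\Phi+2\kappa^2$. Multiply by $W^{24}$ and take expectations.
\end{proof}

\emph{Step 4: Roughness keeps the velocity away from any prescribed value.}
For $a>0$ put
\[
\psi(a,z)=a^2\phi(z/a)=\frac{a^4}{a^2+z^2}.
\]
This function is increasing in $a$, and
\begin{equation}\label{elem}
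\psi(\lambda a,z)\leq\lambda^4\psi(a,z)\quad(\lambda\geq1),\qquad \phi(z+z')\leq2(1+z'^2)\phi(z).
\end{equation}
The next lemma is the central estimate. It gains a factor $h$ over the trivial bound $\E a(s,h)^2\leq Ch$. Freezing the coefficients over a short final interval is an idea used by Fournier and Printems \cite{Fournier} to prove the existence of densities. Here the frozen approximation is used to compare two scales, and the comparison is iterated.

\begin{lemma}\label{key}
For all $s\geq T/2$, $z_0\in\R$ and $0<h\leq h_*$,
\[
Q(h):=\E\,\psi\Big(a(s,h),\frac{x_2(s)-z_0}{h^{n-1}}\Big)\leq Ch^2,
\]
where $C$ does not depend on $s$, $z_0$ or $h$.
\end{lemma}

\begin{proof}
Write $Z=x_2(s)-z_0$, and let $\Psi_h$ be the random variable whose mean is $Q(h)$. In this proof, $p$, $\tilde B$ and $W$ are attached to the interval $[s-h,s]$, and $L=L(s-h)$. Taylor's formula gives
\[
x_2(s)=\sum_{j=2}^n\frac{h^{j-2}}{(j-2)!}x_j(s-h)+h^{n-1}\int_0^1K(\vartheta)(\xi+u)(s-h+\vartheta h)\,d\vartheta.
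\]
Since $u$ is deterministic, \eqref{local} yields
\begin{equation}\label{forecast}
Z/h^{n-1}=\bar Z+Y_p+R,\qquad |R|\leq CLhW^4,
\end{equation}
where $\bar Z$ is $\F_{s-h}$-measurable.

Let $\eta\in(0,1)$ be small, and put $\kappa=\eta^{n-1/2}$. The constants below do not depend on $\eta$ until it is fixed. By \eqref{local} with $\vartheta=1$, \eqref{gronwall} and \eqref{scale},
\begin{equation}\label{aupper}
a(s,\eta h)\leq C\sqrt\eta\,a(s,h)\leq C\sqrt\eta\,(\|p\|+Lh)W^4.
\end{equation}
Consider the event $A=\{Lh\leq\kappa\|p\|\}\in\F_{s-h}$. On its complement, \eqref{aupper} gives $\Psi_{\eta h}\leq C\kappa^{-2}L^2h^2W^8$. Since $L$ and $W$ are independent,
\begin{equation}\label{smooth}
\E[\Psi_{\eta h}\I_{A^c}]\leq C\kappa^{-2}h^2.
\end{equation}

On $A$ we have $\|p\|>0$, and we put $\mu=\bar Z/\|p\|$. There $|R|\leq C\kappa\|p\|W^4$, so \eqref{elem}--\eqref{aupper} give
\[
\Psi_{\eta h}\leq C\eta\|p\|^2W^{16}\phi\Big(\frac{\bar Z+Y_p+R}{\kappa\|p\|}\Big)
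\leq C\eta\|p\|^2W^{24}\phi\Big(\frac{\mu+Y_{p/\|p\|}}{\kappa}\Big).
\]
Apply Lemma \ref{anti} conditionally on $\F_{s-h}$. Since $n\geq2$, we have $\kappa^{3/4}\leq\eta^{9/8}$, and therefore
\begin{equation}\label{fine}
\E[\Psi_{\eta h}\mid\F_{s-h}]\leq C\eta^{17/8}\|p\|^2\phi(\mu)\quad\text{on }A.
\end{equation}

Next we bound $\Psi_h$ from below. By compactness, the oscillation of $p$ over any unit disc whose center has norm at most one is at least $c\|p\|$. On $A\cap\{W\leq2\}$, \eqref{local} thus gives $a(s,h)\geq(c-C\kappa)\|p\|\geq c\|p\|/2$, provided that $\eta$ is small. On the same event, \eqref{forecast} gives $|Z|/h^{n-1}\leq(|\mu|+C)\|p\|$. Since $\PP\{W\leq2\}$ is a positive absolute constant,
\begin{equation}\label{coarse}
\E[\Psi_h\mid\F_{s-h}]\geq c\|p\|^2\phi(\mu)\quad\text{on }A.
\end{equation}

Combining \eqref{smooth}--\eqref{coarse}, we obtain $Q(\eta h)\leq C_1\eta^{17/8}Q(h)+C\kappa^{-2}h^2$. Now fix $\eta$ so small that also $C_1\eta^{1/8}\leq1/2$. Then
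\[
\frac{Q(\eta h)}{(\eta h)^2}\leq\frac12\,\frac{Q(h)}{h^2}+C,\qquad 0<h\leq h_*.
\]
On $[\eta h_*,h_*]$ the ratio $Q(h)/h^2$ is bounded, because $Q(h)\leq Ch$. Iteration proves the lemma.
\end{proof}

\emph{Step 5: The upper bound.}
We claim that
\begin{equation}\label{claim}
\E[\omega_\ell^2\,\I_{F_{m,\ell}}]\leq C\ell(\delta/\ell)^{1/n},\qquad \ell\in\mathcal D,\ \ 0\leq m\leq n.
\end{equation}
Put $h=(4n+2)\ell$, $s=t-h\geq T/2$ and $h'=\max\{h,(\delta/h)^{1/n}\}$. Since $\ell\leq h_0$, we have $h'\leq C(\delta/\ell)^{1/n}$. So it suffices to bound the left side of \eqref{claim} by $Chh'$. If $h'>h_*$, this follows from \eqref{oscxi}. Suppose that $h'\leq h_*$, and attach $W$ to $[s,s+h]$.

Take $n+1$ equally spaced nodes $s_0',\dots,s_n'$ spanning the interval in the definition of $F_{m,\ell}$. Let $\Pi$ be the polynomial of degree at most $n$ with $\Pi(s_j')=y(s_0')-U(s_j')$ for all $j$. Only its constant term is random, so $z_0=\Pi'(s)+U'(s)$ is deterministic. On $F_{m,\ell}$, Lemma \ref{interp} applies to $y-U$ on $[s,s+h]$ with $d=2\delta$. With \eqref{oscxi}, it gives
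\[
|x_2(s)-z_0|\leq C\delta/h+Ch^{n-1}a(s,h)W^4\leq C(h')^{n-1}a(s,h')W^4.
\]
The last step uses $\delta/h\leq(h')^n\leq(h')^{n-1}a(s,h')$. Thus $a(s,h')^2\I_{F_{m,\ell}}\leq CW^8\Psi_{h'}$. By \eqref{oscxi} and \eqref{scale},
\[
\omega_\ell^2\,\I_{F_{m,\ell}}\leq C\frac h{h'}W^{16}\Psi_{h'}.
\]
Here $\Psi_{h'}$ is $\F_s$-measurable and $W$ is independent of $\F_s$. Lemma \ref{key} therefore bounds the expectation by $Chh'$, which proves \eqref{claim}.

Insert \eqref{claim} and \eqref{oscxi} into \eqref{reduce}. Since $q-1/n>0$, the geometric sum is dominated by its largest term, and
\[
\E|e_i(t)|^2\leq C\delta^q+C\delta^{1/n}\sum_{\ell\in\mathcal D}\ell^{q-1/n}+Ch_0^{q+1}\leq Ch_0^{q+1}.
\]

\emph{Step 6: The lower bound.}
This is the classical two-signal argument from the theory of differentiation. Take $u=0$, $\sigma=0$, $v_2(0)=0$ and
\[
y_\pm(t)=\pm\tfrac\delta2\sin\lambda t,\qquad \lambda=(\beta/\delta)^{1/(n+1)}.
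\]
Let $f_\pm=y_\pm^{(n)}$, with the matching initial states. For small $\delta$ we have $|f_\pm|+|\dot f_\pm|\leq\beta$, and $\|x(t)\|\leq C\delta\lambda^{n-1}\leq\sqrt M$. So both plants belong to $\mathcal P$. Both records consist forever of the single pair $(0,0)$, and every observer returns the same estimates for the two plants. Choose $t\geq T$ with $|y_\pm^{(i-1)}(t)|=\frac\delta2\lambda^{i-1}$. For one of the plants the squared error at this time is at least $\frac14\delta^2\lambda^{2i-2}=ch_0^{q+1}$. This completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{th2}}

\emph{Step 1: Gaussian structure.}
The extended state $X=(x_1,\dots,x_{n+1})^\top$ satisfies $dX=\mathsf AX\,dt+\alpha\mathsf e\,dB_2$. Here $\mathsf e$ is the last unit vector, and $\mathsf A$ is the companion matrix of $(\lambda+\alpha_1)(\lambda^n+b_n\lambda^{n-1}+\dots+b_1)$. The matrix $\mathsf A$ is Hurwitz and $(\mathsf A,\mathsf e)$ is controllable. So, for $s\geq T/2$, the vector $X(s)$ is centered Gaussian, and the eigenvalues of its covariance lie in $[c,C]$. Write
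\[
X(s+h)=e^{\mathsf Ah}X(s)+N^s(h),
\]
where the forced response $N^s$ is a centered Gaussian process independent of $\F_s$. The $i$th component of $e^{\mathsf Ah}\mathsf e$ equals $h^{n+1-i}(1+O(h))/(n+1-i)!$, and $N^s_1$ is the integral of $N^s_2$. Hence, for small $h$,
\begin{gather}
\operatorname{Var}N_i^s(h)\asymp h^q,\qquad \E\osc(N_1^s;[0,h])\leq Ch^{n+1/2},\label{forced}\\
\big(e^{\mathsf Ah}X(s)\big)_1=\sum_{j=0}^n\frac{h^j}{j!}x_{j+1}(s)+O\big(\|X(s)\|h^{n+1}\big).\label{free}
\end{gather}

Define
\[
\Gamma(h)=\prod_{j=1}^n\min\{1,\delta h^{-j}\}.
\]
This function is nonincreasing, and $\Gamma(h/2)\leq C\Gamma(h)$. We have
\begin{equation}\label{integral}
\int_0^{h_1}h^q\,\Gamma(h)\,\frac{dh}h\asymp R_q(\delta).
\end{equation}
Indeed, $h^q\Gamma(h)=h^q$ on $(0,\delta]$, and
\[
h^q\Gamma(h)=\delta^jh^{q-j(j+1)/2}\quad\text{for }\ \delta^{1/j}\leq h\leq\delta^{1/(j+1)},\ \ 1\leq j\leq n.
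\]
The point $h_1$ lies inside the piece $j=n$. If $m_q>n$, all these powers of $h$ are positive. The integral is then comparable to $h_1^q\Gamma(h_1)=\delta^{(n^2+2q)/(2n+1)}$. If $m_q\leq n$, the powers are positive up to $h=\delta^{1/m_q}$, where the value is $\delta^{q/m_q+(m_q-1)/2}$. They are negative afterwards, except that the power on the piece $j=m_q$ vanishes when $q=m_q(m_q+1)/2$. The part of that piece below $h_1$ has logarithmic length of order $\ln(1/\delta)$. This proves \eqref{integral}.

\emph{Step 2: The price of silence.}
The following lemma is stated so that it also applies in Appendix C.

\begin{lemma}\label{silence}
Let $f$ have the form \eqref{linear} with arbitrary real $b_j$, and let $u(t)$ be a function of $t$ and the record at time $t$. There are $\rho,\bar h>0$, depending only on $n,b_j,\alpha_1,\alpha$, with the following property. If $s\geq0$, $0<h\leq\bar h$, $A\in\F_s$ and
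\begin{equation}\label{hyp}
\PP\big(A\cap\{\osc(y;[s,s+2h])<\delta\}\big)\geq\tfrac12\PP(A),
\end{equation}
then every observer satisfies
\[
\sum_{j=1}^2\PP\{|e_i(s+jh)|>\rho h^{q/2}\}\geq\tfrac14\PP(A).
\]
\end{lemma}

\begin{proof}
Let $s'\in\{s,s+h\}$, and let $S(s')$ be the event that nothing is transmitted in $(s',s'+h]$. On $S(s')$ the record does not change during this interval. So, on $S(s')$, the input on $[s',s'+h]$ and the estimate $\hat x_i(s'+h)$ agree with $\F_{s'}$-measurable quantities. By linearity, $e_i(s'+h)$ agrees on $S(s')$ with the sum of an $\F_{s'}$-measurable variable and $N_i^{s'}(h)$. The variance estimate in \eqref{forced} does not use stability, and it gives
\[
\PP\big(S(s')\cap\{|e_i(s'+h)|\leq\rho h^{q/2}\}\mid\F_{s'}\big)\leq C\rho.
\]
By (F2) and \eqref{hyp}, the event $A\cap(S(s)\cup S(s+h))$ has probability at least $\PP(A)/2$. The sum in the lemma is therefore at least $(\frac12-2C\rho)\PP(A)$. Take $\rho=1/(8C)$.
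\end{proof}

\emph{Step 3: Proof of (i).}
Let $s\geq T$ and $0<h\leq c_1h_1$, where $c_1\in(0,1)$ is a small constant. Put
\[
A=\Big\{|x_1(s)|\leq1,\ \ |x_{j+1}(s)|\leq\tfrac1{100}\min\{1,\delta h^{-j}\}\ \text{ for }1\leq j\leq n\Big\}.
\]
The density of $X(s)$ is bounded below on $[-1,1]^{n+1}$, so $\PP(A)\geq c\Gamma(h)$. On $A$, \eqref{free} bounds the oscillation of the free output response over $[0,2h]$ by $\frac2{100}(e^2-1)\delta+Ch_1^{n+1}$. This is at most $\delta/2$ for small $\delta$. By \eqref{forced}, the mean oscillation of the forced output response is at most $\delta/4$ if $c_1$ is small. Markov's inequality and independence give \eqref{hyp}.

Integrating the conclusion of Lemma \ref{silence} over $s\in[T,T+\frac12]$, we get
\[
\int_T^{T+1}\PP\{|e_i(t)|^2>\rho^2h^q\}\,dt\geq c\Gamma(h),\qquad 0<h\leq c_1h_1.
\]
Integration with respect to $d(\rho^2h^q)$ gives
\[
\int_T^{T+1}\E|e_i(t)|^2dt\geq c\int_0^{c_1h_1}h^{q-1}\Gamma(h)\,dh.
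\]
Since $\Gamma(c_1h)\geq\Gamma(h)$, statement (i) follows from \eqref{integral}.

\emph{Step 4: Proof of (ii).}
We first show that, for $s\geq T/2$,
\begin{equation}\label{flat}
\PP(F(s,h))\leq\begin{cases}C\Gamma(h),&h\leq h_1,\\ C\Gamma(h_1)e^{-ch/h_1},&h>h_1.\end{cases}
\end{equation}
Let $h\leq h_1$. Condition on $N^s$ and apply \eqref{anderson}. This bounds $\PP(F(s,h))$ by the probability that the free output response has oscillation at most $2\delta$ on $[0,h]$. Since $h^{n+1}\leq\delta$, \eqref{free} and the equivalence of norms on polynomials show that this event implies
\[
|x_{j+1}(s)|\leq C(1+\|X(s)\|)\,\delta h^{-j},\qquad 1\leq j\leq n.
\]
Within the shell $k-1\leq\|X(s)\|<k$, these inequalities define a set of volume at most $Ck^{n+1}\Gamma(h)$. The density there is at most $Ce^{-ck^2}$. Summing over $k\geq1$ proves the first case.

For $h>h_1$, the event $F(s,h)$ implies $F(s,h_1)$, and also
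\[
|y(s+(j+1)h_1)-y(s+jh_1)|\leq2\delta,\qquad 1\leq j<\lfloor h/h_1\rfloor.
\]
Given $\F_{s+jh_1}$, the $j$th increment is Gaussian with variance at least $ch_1^{2n+1}=c\delta^2$. So each inequality has conditional probability at most a fixed constant less than one. This proves the second case.

By \eqref{royen}, $\PP(\{\omega_\ell>d\}\cap F_{m,\ell})\leq\PP\{\omega_\ell>d\}\PP(F_{m,\ell})$ for all $d\geq0$. The plant belongs to $\mathcal P$ for suitable constants, so \eqref{oscxi} gives $\E[\omega_\ell^2\I_{F_{m,\ell}}]\leq C\ell\,\PP(F_{m,\ell})$. Now \eqref{reduce} and \eqref{flat} yield, for $t\geq T$,
\[
\E|e_i(t)|^2\leq C\delta^q+C\sum_{\ell\in\mathcal D,\ \ell\leq2h_1}\ell^q\,\Gamma(\ell/2)
+C\Gamma(h_1)\sum_{\ell\in\mathcal D,\ \ell>2h_1}\ell^qe^{-c\ell/h_1}.
\]
The last term is at most $Ch_1^q\Gamma(h_1)$. By monotonicity, $h^q\Gamma(h)\leq C\int_{h/2}^h z^{q-1}\Gamma(z)\,dz$. Hence each of the three terms is bounded by a constant times the integral in \eqref{integral}. This proves (ii).

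\emph{Step 5: Proof of (iii).}
There are at most $1+1/\tau$ events in $[T,T+1]$. Let $K_1$ be a large constant and $s\geq T$. By (F1) and \eqref{flat}, the interval $(s,s+\tau+K_1\delta]$ contains no event with probability at most $C/K_1\leq1/2$. Summing over disjoint intervals shows that the expected number of events is at least $c/\delta$.

For periodic sampling with a period of order $\delta$, interpolate the last $n+1$ samples. Lemma \ref{interp} with $d=0$, together with \eqref{oscxi}, bounds the mean square error by $C\delta^q$. This completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{th3}}

Put $r=1/h_1$, so that $\delta=r^{-(n+1/2)}$. Fix Hurwitz polynomials $\lambda^{n+1}+a_1\lambda^n+\dots+a_{n+1}$ and $\lambda^n+k_n\lambda^{n-1}+\dots+k_1$. Use the linear ESO of \cite{Wu}, started at zero, with a high-gain feedback:
\begin{gather*}
\dot\zeta_j=\zeta_{j+1}+a_jr^j(\bar y-\zeta_1)+\I_{\{j=n\}}u\quad(j\leq n),\qquad
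\dot\zeta_{n+1}=a_{n+1}r^{n+1}(\bar y-\zeta_1),\\
u=-\zeta_{n+1}-\sum_{j=1}^nk_jr^{n+1-j}\zeta_j.
\end{gather*}
Then $u(t)$ is a function of $t$ and the record. The closed loop is linear between events and has a dwell time, and $|\bar y(t)|\leq\sup_{s\leq t}|y(s)|$. So it is well posed, and its second moments are locally bounded.

Define $\chi_j=r^{n+3/2-j}x_j$ for $j\leq n$, $\varepsilon_j=r^{n+3/2-j}(x_j-\zeta_j)$ for $j\leq n+1$, and $\varkappa=(\bar y-y)/\delta$. Then
\begin{gather*}
\dot\chi_j=r\chi_{j+1}\quad(j<n),\qquad
\dot\chi_n=r\Big(\varepsilon_{n+1}-\sum_{j=1}^nk_j(\chi_j-\varepsilon_j)\Big),\\
\dot\varepsilon_j=r\big(\varepsilon_{j+1}-a_j(\varepsilon_1+\varkappa)\big)\quad(j\leq n),\qquad
d\varepsilon_{n+1}=-ra_{n+1}(\varepsilon_1+\varkappa)\,dt+\sqrt r\,dv_2.
\end{gather*}
Thus $V=(\chi,\varepsilon)$ satisfies $dV=r(\mathsf A_0V+\mathsf b\varkappa)\,dt+\sqrt r\,\mathsf e\,dv_2$. Here $\mathsf A_0$ is a fixed block triangular Hurwitz matrix, and $\mathsf b,\mathsf e$ are fixed vectors. By \eqref{etm},
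\[
|\varkappa(t)|\leq1+r\int_{\max\{0,t-\tau\}}^t|\chi_2(s)|\,ds.
\]
Let $\Lambda(t)=\sup_{s\leq t}(\E\|V(s)\|^2)^{1/2}$. Variation of constants, It\^o's isometry and $\sup_s\E v_2(s)^2<\infty$ give $\Lambda(t)\leq C+Cr\tau\Lambda(t)$. Since $r\tau=\epsilon r^{1/2-n}\to0$, we obtain $\sup_t\Lambda(t)\leq C$ for small $\delta$. Moreover,
\[
u=-v_2+r^{-1/2}\Big(\varepsilon_{n+1}-\sum_{j=1}^nk_j(\chi_j-\varepsilon_j)\Big).
\]
Hence (A3) holds with a constant independent of $\delta$. Assumptions (A1) and (A2) are immediate.

The bound on $\Lambda$ also gives $\E|x_2(t)|\leq Cr\delta$. Therefore $\E\osc(y;[s,s+2h])\leq\delta/2$ for $h=c_2/r$ with a small constant $c_2$. By Markov's inequality, \eqref{hyp} holds with $A$ equal to the whole sample space. Lemma \ref{silence} gives
\[
\E|e_i(s+h)|^2+\E|e_i(s+2h)|^2\geq\tfrac14\rho^2h^q=c\,\delta^{\frac{2q}{2n+1}}.
\]
Integration over $s\in[T,T+\frac12]$ completes the proof. \hfill$\square$

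\end{document}
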